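\documentclass{article}
\usepackage{fullpage,latexsym,amsmath}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newenvironment{proof}{\par{\sc Proof.}}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newcommand{\NCD}{\mathit{NCD}}

\begin{document}

\title{Metricity by a Common Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cilibrasi and Vit\'anyi that the
normalized compression distance, or NCD, of a normal compressor is a
similarity metric. The heart of the matter is the triangle inequality,
which we obtain in two moves. First, we write its left side in terms of
shared information and its right side in terms of unshared information.
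Second, we raise all three denominators to the largest one. The result is a
single chain of three inequalities, with no case distinction, no ordering of
the strings, and no auxiliary metric. The chain carries the error terms
explicitly. The precision is $O((\log n)/\mu)$, where $n$ bounds the string
lengths and $\mu$ is the least denominator involved. This is the originally
stated $O((\log n)/n)$ when $\mu=\Omega(n)$. We show that the latter rate,
taken without qualification, fails for every normal compressor, and that ours
is the best that normality implies.
\end{abstract}

\section{Introduction}

Fractions are easiest to compare when they have the same denominator.
The triangle inequality for the normalized compression distance compares three
fractions, whose denominators depend on which of three files compresses worst.
The customary proof goes through the possibilities. We show that one
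denominator serves for all three fractions, whichever file that may be.

{\bf Compression-based Similarity:}
Cilibrasi and Vit\'anyi \cite{CV} compare two files by compressing them
together and apart. They isolate four axioms for a ``normal'' compressor, and
their main theorem \cite[Theorem 3.6]{CV} says that these axioms make the
resulting distance a similarity metric: it is approximately a metric with
values in $[0,1]$, and it obeys a density constraint. We prove all these
assertions from the same axioms. One correction to the printed statement is
unavoidable. The logarithmic slack in the axioms gets divided by a compressed
length, as it does in the proof in \cite{CV}, rather than by the raw length
(Lemma~\ref{lem.precision}). The quasi-universality theorem of \cite{CV} is
a separate result, which we do not discuss.

{\bf Related Work:}
The proof in \cite{CV} sorts the three compressed lengths and checks three
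inequalities, one of them in two subcases. It descends from the argument of
Li, Chen, Li, Ma, and Vit\'anyi for Kolmogorov complexity
\cite[Lemma V.4]{LCLMV}. That argument, like its Shannon version
\cite[Theorem 2]{KSAG}, has two cases up to symmetry, the second of which
splits again. Earlier metrics of the same shape are those of Horibe \cite{Ho}
for entropy and of Bunke and Shearer \cite{BS} for graphs; an axiomatic
treatment is in \cite{CMZ}.

Two later arguments take other routes. Kjos-Hanssen \cite{KH} treats the
analogue for finite sets in three stages: the numerator is a metric, the
overlap is Lipschitz with respect to that metric, and a lemma on ratios,
following Sra \cite{Sr}, combines the two facts. Tieman and Markou
\cite[Appendix B]{TM} consider the same family of distances for normal
compressors. Closest in spirit to our proof is that of Bucki, Kupsa, and
Kwietniak \cite[Proposition 11.1]{BKK} for the analogue based on longest
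common subsequences. They pad three words to a common length and appeal to the
triangle inequality for words of equal length. We too pass to a common scale,
but we need neither padded objects nor a previously established metric.

The two expressions for the NCD that we use both appear in \cite{CV,LCLMV},
as does the comparison of denominators on the right side. The simplification
comes from using a different expression on each side. Our arguments for the
remaining, easy, properties are essentially those of \cite{CV}.

{\bf Outline:}
We first recall similarity metrics, the NCD, and normal compressors. We then
prove the theorem, using no outside results, and compare the proof with its
predecessors. Finally we show that the precision cannot be improved. The proof
of the theorem does not depend on anything that follows it.

\section{Similarity Metric}

Let $\Omega$ be the set of finite strings over a finite nonempty alphabet, and
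let $|x|$ be the length of $x$ in bits, all letters having the same positive
length. Logarithms are binary.

\begin{definition}\rm
A {\em compressor} assigns to the strings in $\Omega$ distinct binary code
words, none a prefix of another. We write $C(x)$ for the length of the code
word of $x$, and require $C(x)\le |x|+O(\log(|x|+2))$.
\end{definition}

No code word is empty, so $C(x)\ge 1$. Moreover, for every real $t\ge0$,
\begin{equation}\label{eq.count}
|\{w: C(w)\le t\}|\le 2^t ,
\end{equation}
because the code words concerned stay distinct when filled out with zeros to
length $\lfloor t\rfloor$.

\begin{definition}\label{def.sm}\rm
A real function $d$ on $\Omega\times\Omega$ is a {\em similarity metric}
relative to $C$, to a given precision, if it has the following properties.
The first two may be off by an additive term within that precision.
\begin{itemize}
\item {\em Metricity}: $d(x,x)=0$, $d(x,y)=d(y,x)$, and
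$d(x,y)\le d(x,z)+d(z,y)$.
\item {\em Range}: $0\le d(x,y)\le 1$.
\item {\em Density}: for all $x$ and all $e\in[0,1]$, fewer than
$2^{(1+e)C(x)+1}$ strings $y$ have $C(y)\le C(x)$ and $d(x,y)\le e$.
\end{itemize}
\end{definition}

This is \cite[Definition 2.4]{CV}, read as it is used there, with the
precision left as a parameter. In particular, once an additive error is
allowed, positivity for $x\ne y$ amounts to the lower bound on the range.

\section{Normalized Compression Distance}

For strings $x,y$ with concatenation $xy$, put
\begin{align*}
E(x,y)&=C(xy)-\min\{C(x),C(y)\} &&\text{(unshared information)},\\
I(x,y)&=C(x)+C(y)-C(xy) &&\text{(shared information)},\\
M(x,y)&=\max\{C(x),C(y)\}.
\end{align*}
The NCD is defined as $E/M$. Since $E+I=M$, it has the two expressions
\begin{equation}\label{eq.ncd}
\NCD(x,y)=\frac{E(x,y)}{M(x,y)}=1-\frac{I(x,y)}{M(x,y)} .
\end{equation}

\subsection{Normal Compressor}

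These are the axioms of \cite[Definition 3.2]{CV}, with a name given to the
$O(\log n)$ term.

\begin{definition}\label{def.normal}\rm
A compressor is {\em normal} if there is a constant $c>0$ such that, for every
$n$ and all $x,y,z$ of length at most $n$, the following hold with
$\delta=c\log(n+2)$.
\begin{enumerate}
\item {\em Idempotency}: $|C(xx)-C(x)|\le\delta$.
\item {\em Monotonicity}: $C(xy)\ge C(x)-\delta$.
\item {\em Symmetry}: $|C(xy)-C(yx)|\le\delta$.
\item {\em Distributivity}: $C(xy)+C(z)\le C(xz)+C(yz)+\delta$.
\end{enumerate}
\end{definition}

Monotonicity, and distributivity with $z$ empty, give respectively
\begin{equation}\label{eq.pos}
E(x,y)+\delta\ge0, \qquad I(x,y)+\delta\ge0 .
\end{equation}

\subsection{Properties of the NCD}

Disregard $\delta$ for a moment, so that $E$ and $I$ are nonnegative.
Enlarging the denominator then makes $1-I/M$ go up and $E/M$ go down. If we
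use the former expression on the left of the triangle inequality and the latter
on the right, it is therefore enough to prove the inequality with all
denominators enlarged to a common value.

\begin{theorem}\label{thm.main}
The NCD of every normal compressor is a similarity metric to precision
$4\delta/\mu=O((\log n)/\mu)$. Here $n$ is the greatest string length, and
$\mu$ the least NCD denominator, in the (in)equality at hand.
\end{theorem}

\begin{proof}
({\em Metricity:})
Dividing the idempotency and symmetry axioms by $\mu$ gives
$|\NCD(x,x)|\le\delta/\mu$ and $|\NCD(x,y)-\NCD(y,x)|\le\delta/\mu$.

For the triangle inequality let $m=\max\{C(x),C(y),C(z)\}$. Then
\[
\min\{C(x),C(z)\}+\min\{C(y),C(z)\}\le C(x)+C(y)+C(z)-m ,
\]
since the left side is at most the sum of any two of $C(x),C(y),C(z)$.
Adding this to the distributivity axiom gives
$m-I(x,y)-\delta\le E(x,z)+E(y,z)$. That is the middle step of the chain
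\begin{equation}\label{eq.chain}
1-\frac{I(x,y)+\delta}{M(x,y)}
\;\le\; 1-\frac{I(x,y)+\delta}{m}
\;\le\; \frac{E(x,z)+E(y,z)}{m}
\;\le\; \frac{E(x,z)+\delta}{M(x,z)}+\frac{E(y,z)+\delta}{M(y,z)} ,
\end{equation}
and the outer steps hold by \eqref{eq.pos}, as no denominator exceeds $m$.
By \eqref{eq.ncd}, the two ends yield
\[
\NCD(x,y)\le \NCD(x,z)+\NCD(y,z)+3\delta/\mu .
\]
Writing $\NCD(z,y)$ for $\NCD(y,z)$ costs at most another $\delta/\mu$.

({\em Range:})
By \eqref{eq.ncd} and \eqref{eq.pos},
$-\delta/\mu\le \NCD(x,y)\le 1+\delta/\mu$.

({\em Density:})
If $C(y)\le C(x)=k$ and $\NCD(x,y)\le e$, then $C(xy)\le C(y)+ek\le(1+e)k$.
By \eqref{eq.count}, all such pairs together have at most $2^{(1+e)k}$ distinct
concatenations. For a given $x$, the concatenation determines $y$.
\end{proof}

\begin{remark}
It is easy to see where the cases have gone. The proofs in
\cite{CV,KSAG,LCLMV} add a quantity to the numerator and denominator of the
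{\em right} side. The effect depends on whether that side exceeds 1, which is
not known. The first step of \eqref{eq.chain} does the same to the {\em left}
side, which is known to be at most 1. The choice of $m$ then removes the need
to sort the strings. The route of \cite{KH}, transcribed for compressors,
applies distributivity to the triple three times: once for the numerator and
once for each of two denominators. The chain applies it to the triple once.

The chain uses only \eqref{eq.pos} and distributivity. With $\delta=0$ it
therefore also proves the exact triangle inequality for
$1-I(X;Y)/\max\{H(X),H(Y)\}$ on random variables of finite positive entropy,
and for $1-|A\cap B|/\max\{|A|,|B|\}$ on nonempty finite sets.
\end{remark}

{\bf Precision:}
The precision printed in \cite{CV} is $O((\log n)/n)$.
Theorem~\ref{thm.main} gives this whenever $\mu=\Omega(n)$, for instance on
every family of files with bounded compression ratio. For arbitrary strings
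the printed rate is false, and $(\log n)/\mu$ is the correct order.

\begin{lemma}\label{lem.precision}
Let $C$ be any normal compressor.

{\rm (i)} There are infinitely many $x$ with $\NCD(x,x)=\Omega(1/\log^2 n)$,
where $n=|x|$. Hence the precision $O((\log n)/n)$ does not hold for all
strings.

{\rm (ii)} There is a normal compressor $C'$, within a logarithmic term of
$C$, whose NCD satisfies $|\NCD(w,w)|\ge(\log n)/C'(w)$ for every $w$ of
length $n\ge2$. Its triangle inequality fails by at least $(\log n)/\mu$
for infinitely many $n$.
\end{lemma}

\begin{proof}
(i) Let $x_j$ consist of $2^j$ copies of one letter, so that $x_{j+1}=x_jx_j$.
Idempotency gives $C(x_{j+1})\le C(x_j)+O(j)$, whence $C(x_j)=O(j^2)$.
By \eqref{eq.count} the integers $C(x_j)$ are unbounded, so
$C(x_{j+1})\ge C(x_j)+1$ for infinitely many $j$. For these $j$ we have
$\NCD(x_j,x_j)\ge 1/C(x_j)=\Omega(1/j^2)$.

(ii) Whenever $|w|\ge2$ and $\lfloor\log|w|\rfloor$ is odd, append
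$\lceil(2c+1)\log|w|\rceil$ zeros to the code word of $w$. The code stays
prefix-free, and a logarithmic change preserves normality. Let $|w|=n\ge2$.
Exactly one of $w$ and $ww$ has its code word lengthened, while
$|C(ww)-C(w)|\le 2c\log n$. So $|C'(ww)-C'(w)|\ge\log n$, which is the first
claim. If $\lfloor\log n\rfloor$ is odd, then $\NCD(w,w)\le-(\log n)/C'(w)$.
For any $x$ with $|x|\le n$, the inequality $\NCD(x,w)\le\NCD(x,w)+\NCD(w,w)$
has $\mu=C'(w)$, and so fails by at least $(\log n)/\mu$.
\end{proof}

\begin{remark}
To have values exactly in $[0,1]$, use $d=\min\{1,\max\{0,\NCD\}\}$. This even
improves the precision. The quantities $E'=dM$ and $I'=(1-d)M$ are
nonnegative, and lie within $\delta$ of $E$ and $I$ by \eqref{eq.pos}.
Using also $|E(y,z)-E(z,y)|\le\delta$, the chain becomes
\[
d(x,y)\le 1-\frac{I'(x,y)}{m}\le\frac{E'(x,z)+E'(z,y)+5\delta}{m}
\le d(x,z)+d(z,y)+\frac{5\delta}{m}.
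\]
Truncation does not increase the errors in identity and symmetry. It leaves the
density condition unchanged for $e<1$, and for $e=1$ that condition follows from
\eqref{eq.count}. Thus $d$ attains the precision $O((\log n)/n)$ as soon as
{\em one} of the strings involved has compressed length $\Omega(n)$.
\end{remark}

\begin{remark}
The density constraint is printed in \cite{CV} as a bound on a set of pairs
$(x,y)$, with $C(x)$ occurring in the bound. Lemma 2.5 there keeps $x$ fixed,
and the proof of Theorem 3.6 counts concatenations. Our proof bounds both
counts. If one counts all pairs with $C(x)=k$ and $|x|\le n$, it gives
$(n+1)2^{(1+e)k}$, since $xy$ and $|x|$ determine the pair. For that count the
bound $2^{(1+e)k+1}$ can fail. Given a normal compressor, put a 1 in front of
every code word, and then recode the powers $a^1,\dots,a^{16}$ of a letter by
the five-bit words that begin with 0. This bounded change preserves normality.
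The 120 pairs $(a^i,a^j)$ with $i,j\ge1$ and $i+j\le16$ now have $k=5$ and
distance 0, and $120>2^6$.
\end{remark}

\section{Conclusion}

The NCD is both the unshared fraction of the larger compressed length and one
minus the shared fraction. These two expressions move in opposite directions
when the denominator grows. The triangle inequality can therefore be checked
over a single denominator, where it is the sum of the distributivity axiom and
an elementary inequality between three numbers.

\end{document}
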